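\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Approximately core stable lotteries\\ in additively separable hedonic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who form coalitions often have no stable way of doing so. The core of an additively separable hedonic game can be empty, even if deviators insist on gaining by an arbitrarily large factor. We determine how much stability is regained when the partition is drawn from a lottery and players compare expected utilities. First, every additively separable game with $n$ players, and more generally every game with subadditive utilities, has a lottery that no group can leave so that each member gains more than a factor $O(\log n)$. Second, for additively separable games the factor is $O(\log\chi)$, where $\chi$ is the chromatic number of the graph of nonzero valuations. It is therefore constant for bipartite and planar games. Both bounds are tight in the worst case, even for symmetric preferences. Third, if the lottery and the deviators may only use individually rational coalitions, the optimal factor for additively separable games is $\Theta(\sqrt n)$. Finally, it is NP-hard to compute an explicit lottery with factor $n^{1-\varepsilon}$. Given an oracle for blocking coalitions and subadditive integer utilities of at most $U$, a simple algorithm achieves the factor $O(\log^2U)$ against groups that deviate as a single coalition.
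\end{abstract}

\section{Introduction}

The core is among the oldest solution concepts of cooperative game theory. It asks for an outcome that no group of players can improve upon by itself. Its main weakness is that there may be no such outcome. Scarf~\cite{Scarf} identified a general condition, balancedness, that rules this out. His theorem implies that stable outcomes exist if players can divide their participation among coalitions at will. Such a division need not be realizable by any timetable, because all members of a coalition have to be present at the same time.

\emph{Hedonic games}, which go back to Dr\`eze and Greenberg~\cite{DG}, isolate this difficulty. An outcome is a partition of the players, there are no payments, and each player cares only about who is in his own coalition. Since the work of Banerjee et al.~\cite{BKS} and Bogomolnaia and Jackson~\cite{BJ}, a central aim has been to find broad classes of preferences for which stability can be guaranteed.

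In \emph{additively separable hedonic games (ASHGs)}, each player assigns a positive, negative, or zero value to every other player and adds up these values over his coalition. Aziz, Brandt, and Seedig~\cite{ABS} exhibited a sharp contrast within this class. Contractual notions of stability, under which any player harmed by a deviation may veto it, can always be satisfied. The weakest of them can be satisfied in polynomial time (see Bullinger et al.~\cite{BDEG} for an amended algorithm). The core, however, can be empty even for symmetric preferences, and Aziz et al.\ proved that deciding its nonemptiness is NP-hard in this case. Woeginger~\cite{Woe} later showed that the problem is $\Sigma_2^p$-complete for ASHGs, and Peters~\cite{Pet} extended this to sparse symmetric games. Nonemptiness is known for special classes, such as the friend- and enemy-oriented games of Dimitrov et al.~\cite{DBHS}.

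Several relaxations of the core have been considered. Fanelli et al.~\cite{FMM} studied fractional hedonic games in which deviators must gain by a given factor. Fioravanti et al.~\cite{FFKV} allowed a small fraction of all coalitions to block. In other settings, randomization has been used. Caragiannis et al.~\cite{CFKV} studied exact and approximate stability of lotteries over two-sided matchings in terms of expected utility, and Cheng et al.~\cite{CJMW} proved the existence of stable lotteries over committees. For superadditive games with transferable utility, Bachrach et al.~\cite{Bach} showed that the subsidy needed for stability is, in the worst case, of order $\sqrt n$ times the value of the grand coalition.

In this paper, we prove that every ASHG has a lottery over partitions that is approximately stable against all coalitions, and we find the optimal approximation factor up to a constant. Call a lottery \emph{$\alpha$-stable} if no group, even by running a lottery of its own, can give each member more than $\alpha$ times his current expected utility. No finite $\alpha$ can be guaranteed with a single partition. With lotteries, $\alpha=O(\log n)$ suffices for all $n$-player games with subadditive utilities, whatever their signs and magnitudes (Theorem~\ref{th:sub}). For ASHGs, $n$ can be replaced by the chromatic number of the graph of nonzero valuations, and even by its semidefinite relaxation (Theorem~\ref{th:graph}). These lotteries can be chosen to use at most $n$ partitions, all of them Pareto optimal. We prove a lower bound of $\Omega(\log n)$ for symmetric ASHGs (Theorem~\ref{th:lower}). This determines the optimal factor, up to a constant, for every perfect graph. The optimal factor rises to $\Theta(\sqrt n)$ if subadditivity is dropped. It also rises to $\Theta(\sqrt n)$ for ASHGs if all lotteries must use individually rational coalitions only (Theorem~\ref{th:ir}). Our existence proofs are not efficient, and we show that computing an explicit $n^{1-\varepsilon}$-stable lottery is NP-hard (Theorem~\ref{th:hard}). For subadditive integer utilities of at most $U$, polynomially many searches for a blocking coalition yield the factor $O(\log^2U)$ against groups that do not randomize (Theorem~\ref{th:alg}).

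Our proofs start from Scarf's theorem and borrow from two other areas. Writing a scaled fractional solution as a lottery is a familiar step in mechanism design~\cite{LS}, and the sampling in Theorem~\ref{th:sub} is modeled on rounding procedures for auctions with subadditive bidders~\cite{DNS,Feige}. Theorems~\ref{th:graph} and~\ref{th:lower} parallel the bounds of Charikar and Wirth~\cite{CW} and Alon et al.~\cite{AMMN} on Grothendieck constants, and Theorem~\ref{th:graph} uses the inequality of Alon et al.

\section{Preliminaries}

This section introduces the model and two standard tools. Logarithms are to base~2.

A \emph{hedonic game} consists of a set $N$ of $n$ players and a real utility $u_i(S)$ for every player $i$ and every coalition $S\subseteq N$ containing $i$. We always assume that $u_i(\{i\})=0$. The game is \emph{subadditive} if
\[
u_i(S\cup T)\le u_i(S)+u_i(T)\qquad\text{whenever } S\cap T=\{i\}.
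\]
Utilities need not be nonnegative or monotone. The game is \emph{additively separable} if there are valuations $v_i(j)\in\R$ with $u_i(S)=\sum_{j\in S\setminus\{i\}}v_i(j)$. Every ASHG is subadditive. An ASHG is \emph{symmetric} if $v_i(j)=v_j(i)$ for all $i\neq j$. It is a game \emph{on the graph} $G=(N,E)$ if $v_i(j)=0$ whenever $ij\notin E$.

A \emph{lottery on} $T\subseteq N$ is a probability distribution $q$ over the partitions of $T$. We write $u_i(q)$ for the expected utility of $i\in T$. If $T$ is not mentioned, then $T=N$. A lottery can also be read as a timetable, with probabilities as shares of time. Let $\alpha\ge1$ and let $p$ be a lottery.

\begin{itemize}
\item A nonempty coalition $T$ \emph{$\alpha$-blocks} $p$ if there is a lottery $q$ on $T$ with $u_i(q)>\alpha u_i(p)$ for all $i\in T$. It $\alpha$-blocks $p$ \emph{outright} if $u_i(T)>\alpha u_i(p)$ for all $i\in T$.
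\item The lottery $p$ is \emph{$\alpha$-stable} if no coalition $\alpha$-blocks it.
\item A coalition is \emph{individually rational} if it gives all its members nonnegative utility. A lottery is \emph{ex post individually rational} if it uses only such coalitions.
\item A partition is \emph{Pareto optimal} if no other partition makes some player better off and no player worse off.
\end{itemize}

A partition is in the core exactly if no coalition $1$-blocks it outright. If $u_i(p)<0$, then $\{i\}$ $\alpha$-blocks $p$ outright. Hence an $\alpha$-stable lottery gives everyone nonnegative expected utility, and it is $\alpha'$-stable for all $\alpha'\ge\alpha$.

Throughout, $\F$ denotes a family of coalitions that contains all singletons. An \emph{$\F$-lottery} uses only coalitions from $\F$. A \emph{fractional $\F$-partition} of $T$ assigns weights $x_S\ge0$ to the coalitions $S\in\F$ with $S\subseteq T$, such that $\sum_{S\ni i}x_S=1$ for all $i\in T$. We put $u_i(x)=\sum_{S\ni i}x_Su_i(S)$. Every $\F$-lottery yields a fractional $\F$-partition with the same utilities, by letting $x_S$ be the probability that $S$ forms.

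\begin{fact}[Scarf~\cite{Scarf}]\label{f:scarf}
For each nonempty $T\subseteq N$, let $V(T)\subseteq\R^T$ be closed and downward closed. Suppose that $V(\{i\})=(-\infty,0]$ for all $i$, and that each $V(T)\cap\R^T_{\ge0}$ is nonempty and bounded. Suppose also that $w\in V(N)$ whenever there are weights $\beta_T\ge0$ such that $\sum_{T\ni i}\beta_T=1$ for all $i$ and $w|_T\in V(T)$ for all $T$ with $\beta_T>0$. Then there is a $w\in V(N)$ such that no $V(T)$ contains a vector that exceeds $w|_T$ in every coordinate.
\end{fact}

The following consequence is a version of the fractional core (compare Aharoni and Fleiner~\cite{AF}).

\begin{lemma}\label{l:frac}
For every hedonic game and every $\F$, there is a fractional $\F$-partition $x$ of $N$ such that $u_i(x)\ge0$ for all $i$ and the following holds. If a lottery $p$ satisfies $\alpha u_i(p)\ge u_i(x)$ for all $i$, then no coalition $\alpha$-blocks $p$ with an $\F$-lottery.
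\end{lemma}

\begin{proof}
Let $V(T)$ consist of the vectors $w\in\R^T$ for which some fractional $\F$-partition $x^T$ of $T$ has $u_i(x^T)\ge w_i$ for all $i\in T$. This set is the downward closure of a polytope and contains $0$, and $V(\{i\})=(-\infty,0]$. Given $w$ and weights $\beta_T$ as in Fact~\ref{f:scarf}, the sum $\sum_T\beta_Tx^T$ is a fractional $\F$-partition of $N$. It gives player $i$ utility $\sum_{T\ni i}\beta_Tu_i(x^T)\ge w_i$. So Fact~\ref{f:scarf} applies.

Let $x$ witness that the resulting vector lies in $V(N)$. Then every $\F$-lottery $q$ on a coalition $T$ has a member $i\in T$ with $u_i(q)\le u_i(x)$. This gives the second claim, and taking $T=\{i\}$ gives the first.
\end{proof}

Raising expected utilities never creates a blocking coalition. By the next lemma, the lotteries in Theorems~\ref{th:sub} and~\ref{th:graph} can therefore be assumed to use few partitions, all Pareto optimal. Such partitions also satisfy the contractual stability notions of Aziz et al.~\cite{ABS}.

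\begin{lemma}\label{l:po}
For every lottery $p$, there is a lottery $p'$ over at most $n$ Pareto optimal partitions with $u_i(p')\ge u_i(p)$ for all $i$.
\end{lemma}

\begin{proof}
The expected utility vectors of lotteries form a polytope $P\subseteq\R^n$. Among the points $w\in P$ with $w\ge u(p)$, choose one with the largest coordinate sum. It is not an interior point, so it lies in a supporting hyperplane of $P$. By Carath\'eodory's theorem in that hyperplane, $w$ is the utility vector of a lottery over at most $n$ partitions. If one of them were not Pareto optimal, replacing it by an improvement would contradict the choice of $w$.
\end{proof}

\section{Existence of stable lotteries}\label{s:exist}

We first recall why a multiplicative relaxation of the core does not help without lotteries.

\begin{example}\label{ex:five}
The following game is adapted from a five-player example in Woeginger's survey~\cite{WoeS}. Fix $\alpha\ge1$ and $\beta>\alpha$. The players are the integers modulo~5, and
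\begin{itemize}
\item $v_i(i+1)=\beta$;
\item $v_i(i-1)=1$; and
\item $v_i(i+2)=v_i(i-2)=-\beta-2$.
\end{itemize}
Only singletons and adjacent pairs are individually rational. A partition into such coalitions leaves some player $i$ alone, and then player $i-1$ has utility at most~1. So $\{i-1,i\}$ $\alpha$-blocks outright, and no partition is $\alpha$-stable.

Now draw one of the five partitions with two adjacent pairs uniformly at random. Every player expects $2(\beta+1)/5$. In no coalition does the average utility exceed $(\beta+1)/2$. Hence this lottery is $5/4$-stable for every $\beta$.
\end{example}

By Lemma~\ref{l:frac}, our task in general is to turn a fractional partition $x$ into a lottery that gives every player a fixed share of $u_i(x)$. The difficulty is that $u_i(x)$ can be a tiny difference of huge positive and negative terms. Even a very small error in the probabilities can then make a player's expected utility negative.

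In this section and the next, we start from the same \emph{sampling experiment}. It depends on $x$ and on a positive integer $\lambda$. Put $L=2\lambda$.
\begin{enumerate}
\item Independently for each coalition $S$, create $\xi_S$ \emph{copies} of $S$, where $\xi_S$ is Poisson with mean $\lambda x_S$. The \emph{load} of player $i$ is $\ell_i=\sum_{S\ni i}\xi_S$.
\item Every player $i$ with $\ell_i\le L$ picks at most one of the copies containing him, each with probability exactly $1/L$. Players with $\ell_i>L$ pick nothing. Given the copies, the players act independently.
\end{enumerate}
Every load is Poisson with mean $\lambda$. Markov's inequality for $2^{\ell_i}$ gives
\begin{equation}\label{e:delta}
\delta:=\Pr[\ell_i\ge L]\le(e/4)^\lambda\le2^{-\lambda/2}.
\end{equation}
A Poisson variable $\xi$ with mean $\mu$ satisfies $\E[\xi f(\xi)]=\mu\,\E[f(\xi+1)]$. An extra copy of $S$ raises the load of each member by one. Hence, for all $S'\subseteq S$,
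\begin{equation}\label{e:palm}
\E\bigl[\xi_S\cdot\mathbf 1\{\ell_i\le L\text{ for all }i\in S'\}\bigr]
=\lambda x_S\Pr[\ell_i<L\text{ for all }i\in S'].
\end{equation}

\begin{theorem}\label{th:sub}
Every subadditive hedonic game, and in particular every ASHG, has a $16\log(3n)$-stable lottery. More generally, for every $k\ge1$ it has a lottery that no coalition $16\log(3k)$-blocks with a lottery whose coalitions have size at most $k$.
\end{theorem}

\begin{proof}
Let $\F$ consist of the coalitions of size at most $k$, and take $x$ from Lemma~\ref{l:frac}. Run the sampling experiment with $\lambda=\lceil2\log(2k)\rceil$, so that $\delta\le1/(2k)$. For $S\in\F$, let
\[
\gamma_S=\Pr[\ell_i<L\text{ for all }i\in S]\ge1-k\delta\ge\tfrac12 .
\]
Discard every copy that contains a player with load above $L$. Keep each remaining copy of $S$ with probability $1/(2\gamma_S)$, independently of the players' picks. By \eqref{e:palm}, the expected number of kept copies of $S$ is exactly $\lambda x_S/2$. Players who picked the same kept copy form a coalition, and all others stay alone. Call this lottery $p$.

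Condition on the copies and on which of them are kept. Consider a kept copy of $S$ and a player $i\in S$. The members of $S$ pick this copy independently, each with probability $1/L$. The copy therefore contributes $\frac1L\E[u_i(\{i\}\cup X)]$ to the expected utility of $i$, where $X$ contains each member of $S\setminus\{i\}$ independently with probability $1/L$.

To bound this term, color the members of $S\setminus\{i\}$ independently and uniformly with $L$ colors. Each of the color classes $X_1,\dots,X_L$ is distributed like $X$. Subadditivity gives $u_i(S)\le\sum_{r=1}^Lu_i(\{i\}\cup X_r)$, so $\E[u_i(\{i\}\cup X)]\ge u_i(S)/L$. This holds whatever the sign of $u_i(S)$. Summing over the kept copies and taking expectations, we obtain
\[
u_i(p)\ge\sum_{S\ni i}\frac{\lambda x_S}{2}\cdot\frac{u_i(S)}{L^2}=\frac{u_i(x)}{8\lambda}.
\]
Since $u_i(x)\ge0$ and $8\lambda\le16\log(2k)+8\le16\log(3k)$, Lemma~\ref{l:frac} proves the second statement. The first is the case $k=n$.
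\end{proof}

\section{Interaction graphs}

In many games, only certain pairs of players care about each other. We now show that for ASHGs the factor can be bounded in terms of the structure of these pairs, however many players there are and however large the blocking coalitions may be.

Let $G=(N,E)$ be a simple graph with at least one edge. Its \emph{strict vector chromatic number} $\bar\vartheta(G)$ is the least $t\ge2$ for which there are unit vectors $(z_i)_{i\in N}$ with $\langle z_i,z_j\rangle=-1/(t-1)$ for all $ij\in E$. It equals the Lov\'asz number of the complement of $G$, and it lies between the clique number and the chromatic number~\cite{KMS}:
\[
\omega(G)\le\bar\vartheta(G)\le\chi(G).
\]

\begin{fact}[Alon et al.~\cite{AMMN}]\label{f:groth}
There is a constant $C_0\ge2$ such that for every such graph $G$, all real weights $(a_{ij})_{ij\in E}$, and all unit vectors $(w_i)_{i\in N}$,
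\[
\sum_{ij\in E}a_{ij}\langle w_i,w_j\rangle\le C_0\log\bar\vartheta(G)\cdot\max_{\sigma\in\{-1,1\}^N}\sum_{ij\in E}a_{ij}\sigma_i\sigma_j .
\]
\end{fact}

By the separating hyperplane theorem, it follows that for all unit vectors $w_i$ there are random signs $\sigma_i$ with
\begin{equation}\label{e:signs}
\E[\sigma_i\sigma_j]=\frac{\langle w_i,w_j\rangle}{C_0\log\bar\vartheta(G)}\qquad\text{for all }ij\in E .
\end{equation}

With $\lambda$ independent of $n$, almost every large copy may contain a player whose load is too high. So we can no longer afford to discard such copies. Instead, we compute the error that high loads cause and cancel it exactly with a second lottery. As in the truncation proof of Grothendieck's inequality, the unknown optimal constant is bounded in terms of itself.

\begin{theorem}\label{th:graph}
There is a constant $C$ such that, for every graph $G$ with at least one edge, every ASHG on $G$ has a $C\log\bar\vartheta(G)$-stable lottery.
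\end{theorem}

\begin{proof}
Take $x$ from Lemma~\ref{l:frac}, with $\F$ the family of all coalitions. For $ij\in E$, let $y_{ij}=\sum_{S\ni i,j}x_S\in[0,1]$. By additive separability,
\[
u_i(x)=\sum_{j:\,ij\in E}y_{ij}v_i(j).
\]
If all $y_{ij}$ vanish, then $u(x)=0$ and the partition into singletons is $1$-stable. Assume otherwise.

Call $t\ge0$ \emph{attainable} if some lottery puts $i$ and $j$ in the same coalition with probability exactly $ty_{ij}$, for every $ij\in E$. Such a lottery gives each player $i$ expected utility $tu_i(x)$. The attainable numbers form a compact set. This set contains $1/|E|$: draw an edge $ij$ uniformly, form $\{i,j\}$ with probability $y_{ij}$, and leave everyone else alone. Let $c>0$ be the largest attainable number. Write $\bar\vartheta=\bar\vartheta(G)$ and put
\[
\kappa=C_0(\bar\vartheta-1)\log\bar\vartheta\ge2,\qquad\lambda=\lceil2\log(4\kappa)\rceil=O(\log\bar\vartheta).
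\]
By Lemma~\ref{l:frac}, it suffices to show that $1/c\le8\lambda$. By \eqref{e:delta}, we have $0<\delta\le1/(4\kappa)$.

\paragraph{First lottery.}
Run the sampling experiment. Players who picked the same copy form a coalition, and all others stay alone. Define
\[
\Gamma_{ij}=\frac1\delta\Pr[\ell_i\ge L\text{ and }\ell_j\ge L],\qquad A=\frac{\lambda}{L^2}=\frac1{4\lambda}.
\]
Apply \eqref{e:palm} with $S'=\{i,j\}$ and sum over all $S\ni i,j$. This shows that the ends of an edge $ij$ are together with probability
\begin{equation}\label{e:first}
\frac{\lambda y_{ij}}{L^2}\Pr[\ell_i<L\text{ and }\ell_j<L]=Ay_{ij}\,(1-2\delta+\delta\Gamma_{ij}).
\end{equation}

\paragraph{Second lottery.}
The matrix $\Gamma$ is the Gram matrix of the random variables $\mathbf 1\{\ell_i\ge L\}/\sqrt\delta$, each of which has second moment~1. So $\Gamma_{ij}=\langle g_i,g_j\rangle$ for some unit vectors $g_i$. Let $z_i$ be as in the definition of $\bar\vartheta$. The unit vectors $w_i=z_i\otimes g_i$ satisfy $\langle w_i,w_j\rangle=-\Gamma_{ij}/(\bar\vartheta-1)$ on every edge. By \eqref{e:signs}, there are random signs with $\E[\sigma_i\sigma_j]=-\Gamma_{ij}/\kappa$ on every edge.

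Draw a partition from a lottery that attains $c$. Independently, draw the signs, and split each coalition according to sign. With $B=c/(2\kappa)$, the ends of an edge $ij$ remain together with probability
\begin{equation}\label{e:second}
cy_{ij}\cdot\frac{1-\Gamma_{ij}/\kappa}{2}=By_{ij}\,(\kappa-\Gamma_{ij}).
\end{equation}

\paragraph{Mixture.}
Use the first lottery with probability $B/(B+A\delta)$ and the second with probability $A\delta/(B+A\delta)$. The terms with $\Gamma_{ij}$ in \eqref{e:first} and \eqref{e:second} cancel. The ends of every edge $ij$ are together with probability
\[
\frac{AB\,(1-2\delta+\kappa\delta)}{B+A\delta}\;y_{ij}.
\]
The coefficient of $y_{ij}$ is thus attainable. Since $\kappa\ge2$, the maximality of $c$ gives $c\ge AB/(B+A\delta)$. Therefore
\[
\frac1c\le\frac1A+\frac\delta B=4\lambda+\frac{2\kappa\delta}{c}\le4\lambda+\frac1{2c},
\]
and so $1/c\le8\lambda$.
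\end{proof}

In particular, a constant factor suffices for ASHGs on bipartite graphs, on planar graphs, and on any other class of graphs with bounded chromatic number.

\section{Symmetric preferences}

Symmetry is enough to guarantee Nash stable partitions~\cite{BJ}, so one might hope that it also gives a constant factor for lotteries. We show that the logarithm is needed even then, and even if blocking coalitions do not randomize.

The construction uses a small set system that controls the Euclidean norm of nonnegative vectors. For a vector $b$ and a set $z$ of indices, write $b(z)=\sum_{t\in z}b_t$.

\begin{lemma}\label{l:sets}
Let $h\ge2$ be a power of two and let $|H|=h^3$. There is a family $Z$ of at most $h^35^h$ nonempty subsets of $H$, each of size at most $h$, that contains all singletons and satisfies
\[
\sum_{t\in H}b_t^2\le9h\Bigl(\max_{z\in Z}b(z)\Bigr)^2\qquad\text{for all }b\in\R^H_{\ge0}.
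\]
\end{lemma}

\begin{proof}
For each $g\in\{1,2,4,\dots,h\}$, divide $H$ into $h^2/g^2$ blocks of size $hg^2$. Put into $Z$ every subset of size $h/g$ of each block. The value $g=h$ yields all singletons. There are at most $h$ values of $g$, and at most $h^2$ blocks for each. Since $eg^3\le5^g$, each block contributes $\binom{hg^2}{h/g}\le(eg^3)^{h/g}\le5^h$ sets. This proves the bound on $|Z|$.

By scaling and continuity, it suffices to show that $\sum_tb_t^2\le9h$ if $b(z)<1$ for all $z\in Z$. In this case all $b_t$ are below~1. For each $g$, every block has fewer than $h/g$ indices with $b_t\ge g/h$, so $H$ has at most $h^3/g^3$ such indices. The indices with $g/h\le b_t<2g/h$ thus contribute at most $(h^3/g^3)(2g/h)^2=4h/g$. These bounds add up to at most $8h$. The indices with $b_t<1/h$ contribute at most $h^3/h^2=h$.
\end{proof}

We think of $t\in H$ as a project that needs every resource $z\ni t$. A project yields a return that is quadratic in its size, and a steep penalty ties its size to its use of resources. A similar combination of a quadratic reward and a steep penalty underlies the lower bounds for Grothendieck constants~\cite{AMMN,KO}. Here the penalty has a second role, as a substitute for payments. By admitting slightly fewer players of a resource, a coalition shifts utility to those it admits.

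\begin{theorem}\label{th:lower}
For every sufficiently large $n$, there is a symmetric $n$-player ASHG in which every lottery is $\frac{\log n}{768}$-blocked outright. All valuations are integers of absolute value at most $n$.
\end{theorem}

\begin{proof}
Let $h\ge64$ be a power of two, and take $H$ and $Z$ from Lemma~\ref{l:sets}. Put
\[
M=32h^6,\qquad K=2hM|Z|,\qquad\alpha=h/64 .
\]
There are $K$ players of type $t$ for each $t\in H$, and $K$ players of type $z$ for each $z\in Z$. The symmetric valuation between two distinct players is
\begin{itemize}
\item $\mathbf 1\{t=t'\}-M\cdot|\{z\in Z: t,t'\in z\}|$ for types $t,t'\in H$;
\item $M\cdot\mathbf 1\{t\in z\}$ for types $t\in H$ and $z\in Z$; and
\item $-M\cdot\mathbf 1\{z=z'\}$ for types $z,z'\in Z$.
\end{itemize}
For a coalition $S$, let $a_t(S)$ and $f_z(S)$ be its numbers of members of types $t$ and $z$. Let $r_z(S)=\sum_{t\in z}a_t(S)-f_z(S)$. The utility of a member $i$ of $S$ is
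\begin{equation}\label{e:util}
u_i(S)=
\begin{cases}
M\,(r_z(S)+1)&\text{if $i$ has type }z\in Z,\\[2pt]
a_t(S)-1-M\sum_{z\ni t}(r_z(S)-1)&\text{if $i$ has type }t\in H.
\end{cases}
\end{equation}

\paragraph{Total utility is small.}
We claim that every partition $\pi$ has total utility $W\le16hK^2$. We may assume that $W\ge0$. Summing \eqref{e:util} over the members of a coalition gives
\[
\sum_ta_t(a_t-1)-M\sum_zr_z^2+M\sum_z\Bigl(f_z+\sum_{t\in z}a_t\Bigr).
\]
Over all coalitions of $\pi$, the last term adds up to $MK\sum_z(1+|z|)\le K^2$. Hence
\[
W\le Q-MR+K^2,\quad\text{where}\quad Q=\sum_{S\in\pi}\sum_ta_t(S)^2,\quad R=\sum_{S\in\pi}\sum_zr_z(S)^2 .
\]
Since $Q\le h^3K^2$ and $W\ge0$, we get $R\le2h^3K^2/M=K^2/(16h^3)$.

Call $S\in\pi$ \emph{heavy for} $t$ if $a_t(S)\ge K/h^2$. Let $b_t$ be the sum of $a_t(S)$ over the coalitions that are heavy for $t$. The heavy pairs $(S,t)$ contribute at most $\sum_tb_t^2$ to $Q$. The other pairs contribute at most $(K/h^2)\cdot h^3K=hK^2$.

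Fix $z\in Z$, and let $\pi_z$ be the set of coalitions that are heavy for some $t\in z$. At most $h^2$ coalitions are heavy for any one $t$, so $|\pi_z|\le h^3$. By the Cauchy--Schwarz inequality,
\[
b(z)\le\sum_{S\in\pi_z}\bigl(f_z(S)+r_z(S)\bigr)\le K+\sqrt{h^3R}\le\tfrac54K .
\]
Lemma~\ref{l:sets} now gives
\[
W\le Q+K^2\le9h\cdot\tfrac{25}{16}K^2+hK^2+K^2\le16hK^2 .
\]

\paragraph{Every lottery is blocked.}
Let $p$ be a lottery. If some player has negative expected utility, he $\alpha$-blocks on his own. Assume that there is no such player. Let $\mu_\tau\ge0$ be the average of $u_i(p)$ over the players of type $\tau$. By the claim, $\sum_\tau\mu_\tau\le16hK$. Each $z$ has at most $h$ elements, so
\[
\sum_{t\in H}\Bigl(\mu_t+\sum_{z\ni t}\mu_z\Bigr)\le16h^2K .
\]
Some term of this sum is at most $16K/h$. For the corresponding $t$,
\begin{equation}\label{e:cheap}
2\alpha\Bigl(\mu_t+\sum_{z\ni t}\mu_z\Bigr)\le\frac K2 .
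\end{equation}

Call a player $i$ of type $\tau$ \emph{poor} if $u_i(p)\le2\mu_\tau$. By Markov's inequality, every type has at least $K/2$ poor players. For $z\ni t$, let $d_z=\lfloor2\alpha\mu_z/M\rfloor$. By \eqref{e:cheap}, $0\le d_z<K/2$. Let $S$ consist of $K/2$ poor players of type $t$ and, for each $z\ni t$, of $K/2-d_z$ poor players of type $z$. Then $r_z(S)=d_z$ for all $z\ni t$.

By \eqref{e:util}, a member $i$ of type $z$ gets $M(d_z+1)>2\alpha\mu_z\ge\alpha u_i(p)$. At least one $z$ contains $t$, so a member $i$ of type $t$ gets at least
\[
\frac K2-1+M-M\sum_{z\ni t}d_z>\frac K2-2\alpha\sum_{z\ni t}\mu_z\ge2\alpha\mu_t\ge\alpha u_i(p).
\]
Thus $S$ $\alpha$-blocks $p$ outright.

\paragraph{Size of the game.}
The number of players is $K(h^3+|Z|)\le2K|Z|\le128h^{13}25^h$. For large $h$, this is at most $2^{6h}$. Given a large $n$, let $h$ be the largest power of two with $6h\le\log n$. Then $\alpha>(\log n)/768$. Add players with all valuations zero, in both directions, until there are $n$. They affect nobody's utility. Finally, every valuation has absolute value at most $M|Z|\le K\le n$.
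\end{proof}

Applying Theorem~\ref{th:lower} with $k$ players shows that the dependence on $k$ in Theorem~\ref{th:sub} is also optimal up to a constant. We can also place the game on a maximum clique of any graph and set all other valuations to zero. Together with Theorem~\ref{th:graph}, this gives the following bounds. For small cliques, the lower bound holds because $\alpha\ge1$.

\begin{corollary}\label{c:graph}
Let $\alpha(G)$ be the infimum of the numbers $\alpha\ge1$ for which every ASHG on $G$ has an $\alpha$-stable lottery. There are constants $c,C>0$ such that every graph with at least one edge satisfies
\[
c\log\omega(G)\le\alpha(G)\le C\log\bar\vartheta(G)\le C\log\chi(G).
\]
The same bounds hold if only symmetric games are considered. In particular, $\alpha(G)=\Theta(\log\omega(G))$ for perfect graphs.
\end{corollary}

\section{Individual rationality}

An $\alpha$-stable lottery is individually rational in expectation, but a player may have negative utility in the partition that is drawn. In this section, we show that ruling this out has a polynomial cost. The reason is that individual rationality lets additive valuations describe teams that are worthless unless complete.

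Part~(i) of the next theorem applies both to the family of all coalitions and to the family of individually rational coalitions. Its distinction between small and large coalitions, and the use of pairwise intersecting coalitions in part~(ii), follow the argument of Bachrach et al.~\cite{Bach} for transferable utility.

\begin{theorem}\label{th:ir}
\leavevmode
\begin{enumerate}
\item[(i)] For every hedonic game and every $\F$, there is an $\F$-lottery that no coalition $5\sqrt n$-blocks with an $\F$-lottery.
\item[(ii)] For every sufficiently large $n$, there is an $n$-player ASHG in which every ex post individually rational lottery is $(\sqrt n/4)$-blocked with an ex post individually rational lottery.
\item[(iii)] For every sufficiently large $n$, there is an $n$-player hedonic game that has no $(\sqrt n/4)$-stable lottery.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $x$ from Lemma~\ref{l:frac}. Call a coalition with at least two members \emph{large} if its size exceeds $\sqrt n$, and \emph{small} otherwise. We define two lotteries. In both, players outside the formed coalitions stay alone.

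Since $\sum_Sx_S|S|=n$, the large coalitions have total weight at most $\sqrt n$. The first lottery forms at most one large coalition, choosing $S$ with probability $x_S/\sqrt n$.

The second lottery marks each small $S$ independently with probability $x_S/(2\sqrt n)$. Let $\gamma_S$ be the probability that no other marked coalition meets $S$. Then $\gamma_S\ge1-|S|/(2\sqrt n)\ge1/2$. If $S$ is marked and meets no other marked coalition, form it with probability $1/(2\gamma_S)$. So $S$ forms with probability $x_S/(4\sqrt n)$.

Mix the two lotteries with weights $1/5$ and $4/5$. Every $S$ with $|S|\ge2$ then forms with probability exactly $x_S/(5\sqrt n)$. Each player $i$ expects $u_i(x)/(5\sqrt n)$, and Lemma~\ref{l:frac} applies.

\medskip
(ii) Let $m\ge3$. For each two-element subset $z$ of $\{1,\dots,m\}$, there is a player $z$, called a \emph{point}. Let $P_t$ be the set of the $m-1$ points containing $t$. Any two of the sets $P_t$ intersect. For each pair $\phi=(t,z)$ with $t\in z$, there are two further players $a_\phi$ and $b_\phi$. The nonzero valuations are as follows, for each $\phi=(t,z)$:
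\begin{itemize}
\item $a_\phi$ values $b_\phi$ at $m$ and each point of $P_t$ at $-1$;
\item $b_\phi$ values $a_\phi$ at $3-2m$ and each point of $P_t$ at $2$;
\item each point of $P_t$ values $b_\phi$ at $-1$ and $a_\phi$ at $1$, except that $z$ values $a_\phi$ at $2$; and
\item $a_\phi$ and $b_\phi$ value $a_\psi$ and $b_\psi$ at $-2m$, for all $\psi\ne\phi$.
\end{itemize}
In the \emph{team} $C_\phi=P_t\cup\{a_\phi,b_\phi\}$, the players $z$, $a_\phi$, and $b_\phi$ get utility~1, and the other points get~0.

Let $S$ be an individually rational coalition. By the last item, there is at most one $\phi=(t,z)$ such that $S$ contains $a_\phi$ or $b_\phi$. If there is none, all utilities in $S$ are zero. Otherwise there are three cases.
\begin{enumerate}
\item $S$ contains $a_\phi$ but not $b_\phi$. Then $S\cap P_t=\emptyset$, as $a_\phi$ would otherwise have negative utility. All utilities in $S$ are zero.
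\item $S$ contains $b_\phi$ but not $a_\phi$. Then $S\cap P_t=\emptyset$, as a point of $P_t$ would have utility $-1$. Again all utilities are zero.
\item $S$ contains both. Then $b_\phi$ needs all of $P_t$, so $S\supseteq C_\phi$. The players $z$, $a_\phi$, and $b_\phi$ get~1, and all other members get~0.
\end{enumerate}
Any two teams intersect. So in a partition into individually rational coalitions, the third case occurs at most once.

Let $p$ be an ex post individually rational lottery. It follows that $\sum_zu_z(p)\le1$, and that $u_{a_\phi}(p)=u_{b_\phi}(p)\le u_z(p)$ for $\phi=(t,z)$. Each point lies in two of the sets $P_t$, so some $t$ has $\sum_{z\in P_t}u_z(p)\le2/m$. For any $\alpha<m/2$, we can therefore choose probabilities $q_z>\alpha u_z(p)$, for $z\in P_t$, that sum to~1.

Let $T$ be the union of the teams $C_{(t,z)}$ with $z\in P_t$. With probability $q_z$, let $T$ form the team $C_{(t,z)}$ and leave its other members alone. This lottery is ex post individually rational. It gives $z$, $a_{(t,z)}$, and $b_{(t,z)}$ expected utility $q_z$. Hence $T$ $\alpha$-blocks $p$.

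The game has $5m(m-1)/2$ players. Take the largest $m$ for which this is at most $n$, and add players with all valuations zero. Then $m/2>\sqrt n/4$ for large $n$.

\medskip
(iii) Take the game from~(ii), and set all utilities to zero in each coalition that is not individually rational. Dissolving these coalitions into singletons then changes no utility. So every lottery has the same expected utilities as some ex post individually rational lottery of the original game. It is blocked as in~(ii).
\end{proof}

\section{Computing stable lotteries}

Lemma~\ref{l:frac} rests on a fixed point argument over exponentially many coalitions. By Lemma~\ref{l:po}, the resulting lottery needs only $n$ partitions. These are nevertheless hard to find, even for a much larger factor. The proof adapts the connection between cliques and aversion to enemies that was observed by Dimitrov et al.~\cite{DBHS}. It uses Zuckerman's theorem~\cite{Zuck}: for every $\varepsilon>0$, it is NP-hard to approximate the clique number of an $n$-vertex graph within a factor $n^{1-\varepsilon}$.

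\begin{theorem}\label{th:hard}
Let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm outputs, for every sufficiently large symmetric ASHG, an $n^{1-\varepsilon}$-stable lottery as an explicit list of partitions and probabilities.
\end{theorem}

\begin{proof}
Given a graph $G$ on $n$ vertices, let adjacent vertices value each other at $1$ and nonadjacent vertices at $-n^4$. Let $p$ be $\alpha$-stable, where $\alpha=n^{1-\varepsilon}$. Suppose that player $i$ shares his coalition with a non-neighbor with probability $\rho_i$. Then $0\le u_i(p)\le n-n^4\rho_i$. Hence $p$ draws a partition into cliques with probability at least $1-n^{-2}$.

Let $s$ be the size of the largest coalition in any partition into cliques used by $p$. Every player expects at most $s-1+n\cdot n^{-2}\le s$. A maximum clique does not $\alpha$-block $p$, so $\omega(G)-1\le\alpha s$. Thus $s\le\omega(G)\le2\alpha s$, and $2\alpha\le n^{1-\varepsilon/2}$ for large $n$.
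\end{proof}

If blocking coalitions can be found, no fixed point is needed to obtain a polylogarithmic factor for polynomially bounded integer utilities. Algorithm~\ref{alg} collects coalitions that more than double the best offer made so far to each of their members. It then lets every player choose among his offers at random.

\begin{algorithm}[htb]
\caption{Sampling a partition from a list of offers}\label{alg}
\textbf{Input:} subadditive hedonic game with integer utilities of at most $U\ge2$.\\
\textbf{Output:} random partition.
\begin{algorithmic}
\STATE $\theta_i\leftarrow0$ for all $i\in N$; \quad $\mathcal L\leftarrow\emptyset$; \quad $L\leftarrow\lfloor\log U\rfloor+1$
\WHILE{there is a nonempty $S$ with $u_i(S)>2\theta_i$ for all $i\in S$}
\STATE add $S$ to $\mathcal L$
\STATE $\theta_i\leftarrow u_i(S)$ for all $i\in S$
\ENDWHILE
\STATE each player independently picks at most one member of $\mathcal L$ containing him, each with probability $1/L$
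\RETURN the partition that groups players by their pick and leaves the others alone
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
Consider a subadditive hedonic game with integer utilities of at most $U\ge2$, and let $L=\lfloor\log U\rfloor+1$. Algorithm~\ref{alg} searches for a coalition at most $nL+1$ times. It samples from a lottery that no coalition $2L^2$-blocks outright.
\end{theorem}

\begin{proof}
Once player $i$ belongs to $r\ge1$ members of $\mathcal L$, we have $2^{r-1}\le\theta_i\le U$. So every player belongs to at most $L$ of them. This bounds the number of searches and shows that the picks are well defined.

The members of each $S\in\mathcal L$ pick it independently with probability $1/L$. As in the proof of Theorem~\ref{th:sub}, the resulting lottery $p$ satisfies
\[
u_i(p)\ge\sum_{S\in\mathcal L:\,i\in S}\frac{u_i(S)}{L^2}\ge\frac{\theta_i}{L^2}.
\]
The second inequality holds because all terms of the sum are positive. When the loop ends, every coalition $T$ has a member $i$ with $u_i(T)\le2\theta_i\le2L^2u_i(p)$.
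\end{proof}

For ASHGs with integer valuations, Algorithm~\ref{alg} runs in polynomial time with an NP oracle. If the search is restricted to coalitions of size at most a constant $k$, it runs in polynomial time without an oracle, and the guarantee holds for coalitions of size at most $k$.

\section{Conclusion and Discussion}

We determined, up to constant factors, how closely lotteries can approach core stability in hedonic games. The optimal factor is $\Theta(\sqrt n)$ for arbitrary utilities. It is $\Theta(\log n)$ for subadditive games, for ASHGs, and for symmetric ASHGs alike. For ASHGs on graphs of bounded chromatic number it is constant. The exponential improvement thus comes from the absence of complementarities between partners. Symmetry, which Aziz et al.~\cite{ABS} showed does not make the core tractable, does not improve the order of the worst-case factor either.

Our guarantees concern expected utilities. They suit players who commit before the draw or who share their time among partitions. The drawn partition need not be stable, and Theorem~\ref{th:ir} shows that even requiring it to be individually rational is costly. The game in that theorem is asymmetric, and we leave the optimal factor under ex post individual rationality open for symmetric games. We also do not know whether a factor $O(\log n)$ can be reached with polynomially many searches for blocking coalitions. Finally, Corollary~\ref{c:graph} places $\alpha(G)$ in the same range that Alon et al.~\cite{AMMN} established for the Grothendieck constant of $G$. It would be interesting to know whether the two parameters agree up to a constant factor on every graph.

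\end{document}
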